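# Sharp Exponents for Variable Selection by Dichotomous Valuation

Claude

*Autonomous unpublished manuscript*

**Abstract:** A regressor can be valued by what a model gains from keeping it and loses from leaving it out. Hu (2020) found in simulations that accepting the most valuable regressor, one at a time, beats stepwise regression and the Lasso. We determine how large such an improvement is in the worst case. Let $\lambda$ be the smallest eigenvalue of the regressors' correlation matrix, and let $\beta$ be the standardized coefficients. The $k$ relevant regressors always hold a total Shapley value of at least $c\lambda^{\sqrt2}\|\beta\|^2$, and the exponent $\sqrt2$ is sharp. Up to a logarithm, selection by the Shapley value accepts at most $k\lambda^{-1/\sqrt2}$ variables, against $k\lambda^{-1}$ for forward stepwise regression. We find the sharp exponent for every beta-binomial prior. A rule that adds the gain in the full model to the loss in the current model attains the exponent $1/2$, both in model size and in prediction error. Under a hardness hypothesis for sparse principal components, no polynomial-time selection method improves on this.

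**Keywords:** variable selection; Shapley value; multicollinearity; stepwise regression; over-fitting

**JEL Codes:** C13, C52, C71

## 1. Introduction

Suppose a response depends on $k$ of $n$ correlated regressors. We want a small model whose fitted values are close to the truth. Exhaustive search achieves a total squared prediction error of order $\sigma^2k\log n$, whatever the correlations. Feasible methods pay for collinearity. If $\lambda$ is the smallest eigenvalue of the correlation matrix, forward stepwise regression may accept about $k/\lambda$ variables, and the Lasso may have an error of order $\sigma^2k/\lambda$.

Hu (2020) proposed scoring each candidate by its *dichotomous value*: its expected marginal gain in the random models that contain it, plus its expected marginal loss in those that do not. The prior on models determines the score, and the Shapley value is one instance. His algorithm repeatedly accepts the most valuable player (MVP). The evidence for it is experimental, which leaves three questions open. Does the valuation provably improve on stepwise regression? Which prior should be used? Does the algorithm identify the true model in large samples?

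We answer these questions when performance is measured by explained variation. There are three main findings.

First, each prior has a sharp exponent $\tau\in[1,2]$, determined by its weight on nearly full models. The relevant variables hold a value of at least $c\lambda^\tau\|\beta\|^2$, and the MVP algorithm accepts at most about $k\lambda^{-\tau/2}$ variables. For the Shapley value, $\tau=\sqrt2$. For stepwise regression, $\tau=2$.

Second, the two components of the Shapley value behave differently. The gain component keeps $\tau=\sqrt2$. The loss component and Hu's unbiased Shapley value have $\tau=2$. On suitable designs, all of them accept irrelevant variables however small the noise is.

Third, a prior on just two models reaches $\tau=1$. Up to logarithms, it gives model size $k/\sqrt\lambda$ and prediction error $\sigma^2k/\sqrt\lambda$ in polynomial time. No lower bound on the nonzero coefficients is needed. The exponent is optimal under a hardness hypothesis.

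Shapley values of explained variation go back to Lindeman et al. (1980); see Grömping (2007). Cohen et al. (2007) used Shapley values for sequential selection, and Fryer et al. (2021) showed by examples that the axioms alone do not justify selecting by them. Recent work modifies the score (Zheng and Raskutti, 2026) or develops inference after selection (Shida et al., 2026). We know of no earlier sharp bound in terms of collinearity.

For sparse regression with an arbitrary support, the standard guarantees lose at least the first power of an inverse eigenvalue (Natarajan, 1995; Bickel et al., 2009; Shalev-Shwartz et al., 2010; Axiotis and Sviridenko, 2021). Lin et al. (2026) showed, under a small-set expansion hypothesis, that this power cannot be reduced for arbitrary responses and restricted condition numbers. Zhang et al. (2014) proved a related barrier for estimators with at most $k$ nonzero coefficients. These barriers do not apply here: our model is correctly specified, our output may have more than $k$ variables, and $\lambda$ refers to the whole correlation matrix. Other ways around collinearity assume latent structure (Kelner et al., 2024) or a random support (Chandrasekaran et al., 2025).

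Section 2 defines the valuations and bounds the value of the true model. Section 3 analyzes the MVP algorithm with noisy data. Section 4 shows that the exponents are sharp. Section 5 makes comparisons with other methods, and Section 6 concludes. All proofs are collected in the Supplementary Appendix.

## 2. Valuation of Candidate Regressors

### 2.1 *The Regression Game*

Let $\mathbb N=\{1,\dots,n\}$ index the columns $x_i$ of a fixed matrix $X$. For $0<\lambda\le1$, call $X$ a *$\lambda$-design* if $\|x_i\|=1$ for all $i$ and $X'X\succeq\lambda I$. The response is
$$y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I).$$
The true model is $S=\{i:\beta_i\ne0\}$, of size $k\ge1$. Its members are *relevant*, and the other variables are *irrelevant*. Norms are Euclidean and are not divided by the sample size.

Let $H_T$ be the orthogonal projection onto the columns in $T$. The performance of $T$ is $v(T)=\|H_Ty\|^2$. Writing $i$ for $\{i\}$, the marginal effect of $i$ is
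$$\Delta_i(T)=v(T\cup i)-v(T\setminus i).$$
It is a *gain* if $i\in T$ and a *loss* if $i\notin T$.

### 2.2 *Priors and Their Index*

Let $T_q$ be the random model that omits each variable independently with probability $q$. Let $\nu$ be a probability measure on $[0,1]$. Given a set $A$ of variables already accepted, the dichotomous value of $i\notin A$ is
$$\psi_i^A=\int\mathbb E\,\Delta_i(T_q\cup A)\,\nu(dq),\qquad \psi_i=\psi_i^\emptyset. \tag{1}$$
The expectation is over $T_q$ only. These are the semivalues of Dubey et al. (1981). Uniform $\nu$ gives the Shapley value (Owen, 1972). Hu's beta-binomial prior with parameters $(\theta,\rho)$ has density proportional to $q^{\rho-1}(1-q)^{\theta-1}$.

We say that $\nu$ has *index* $\rho\in[0,2)$ if $\nu([0,q])/q^\rho$ is bounded above and away from zero on $(0,1]$. It has *index* $2$ if $\nu([0,q])/q^2$ is bounded above. Thus the beta-binomial prior has index $\min(\rho,2)$. For an index $\rho$, let $\tau$ be the positive root of $\tau^2+(1-\rho)\tau=2$:
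$$\tau=\tau(\rho)=\frac{\rho-1+\sqrt{(\rho-1)^2+8}}{2}. \tag{2}$$

Table 1 lists the main cases, each scaled to total weight one. Here $\delta_q$ denotes a point mass. The *two-point rule* averages a variable's gain in the full model and its loss in the current model.

**Table 1. Exponents of the valuation rules**

| Rule | $\nu$ | Index | $\tau$ | Model-size exponent $\tau/2$ |
|---|---|---|---|---|
| Forward stepwise regression | $\delta_1$ | 2 | 2 | 1 |
| Banzhaf value | $\delta_{1/2}$ | 2 | 2 | 1 |
| Loss component of the Shapley value | $2q\,dq$ | 2 | 2 | 1 |
| Unbiased Shapley value | $6q(1-q)\,dq$ | 2 | 2 | 1 |
| Shapley value | $dq$ | 1 | $\sqrt2$ | $1/\sqrt2$ |
| Gain component of the Shapley value | $2(1-q)\,dq$ | 1 | $\sqrt2$ | $1/\sqrt2$ |
| Two-point rule | $(\delta_0+\delta_1)/2$ | 0 | 1 | $1/2$ |

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\nu$. They may change from line to line.

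### 2.3 *The Value of the True Model*

**Theorem 1.** *Let $\nu$ have index $\rho$, and let $y=X\beta$. On every $\lambda$-design,*
$$\sum_{i\in S}\psi_i\ \ge\ c\,\lambda^{\tau}\|\beta\|^2 .$$

*Proof*: In Supplementary Appendix SA-2.

The proof uses both sides of the dichotomy. If a random model fits well, its coefficients are close to $\beta$, and the relevant variables in it have large gains. If it fits badly, its residual is correlated with the omitted relevant variables, which then have large losses.

The losses can be kept down if the omitted variables are hard to predict from the included ones. But a variable that is hard to predict after only a few omissions cannot have been very predictable in the full model. This raises its gain. A design can therefore lower one group's losses only by creating gains for another group at a smaller value of $q$. Equation (2) is the balance point of this recursion.

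## 3. Successive Acceptance

### 3.1 *The MVP Algorithm*

Fix a cut-off $\xi>0$. Hu's algorithm, applied to the values (1), is as follows.

1. Start with $A=\emptyset$.
2. Find $j\notin A$ with the largest value $\psi_j^A$.
3. If $\psi_j^A>\xi$, add $j$ to $A$ and return to Step 2. If not, or if no candidate is left, output $\hat S=A$.

### 3.2 *Model Size and Prediction Error*

**Theorem 2.** *Let $\nu$ have index $\rho$. If $0<\rho<1$, assume $\sigma=0$. Let $\xi\ge C\sigma^2\log(3n)$ and $\mathcal L=\log(2+\|\beta\|^2/\xi)$. On every $\lambda$-design, with probability at least $1-1/n$,*
$$|\hat S|\le Ck\lambda^{-\tau/2}\mathcal L,\qquad \sum_{i\notin\hat S}\beta_i^2\le Ck\,\xi\,\lambda^{-\tau}\mathcal L. \tag{3}$$
*If $\nu$ has an atom at $1$, then on the same event*
$$\|H_{\hat S}y-X\beta\|^2\le Ck\,\xi\,\lambda^{-\tau/2}\mathcal L. \tag{4}$$

*Proof*: In Supplementary Appendix SA-3.

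The theorem covers every rule in Table 1 with noisy data. The algorithm does not need to know $k$ or $\lambda$.

Replacing $\nu$ by $(\nu+\delta_1)/2$ averages the score with the stepwise score. This supplies the atom required for (4) and leaves the index unchanged. With $\xi$ of order $\sigma^2\log n$, the Shapley value so modified has prediction error $O(\sigma^2k\lambda^{-1/\sqrt2}\mathcal L\log n)$. The two-point rule has prediction error $O(\sigma^2k\lambda^{-1/2}\mathcal L\log n)$, and it requires no sampling of models.

## 4. Over-fitting in the Worst Case

**Theorem 3.** *Let $\nu\ne\delta_0$ satisfy $\nu([0,q])\le Cq^\rho$ on $(0,1]$, where $0\le\rho\le2$. For every $\delta>0$ and all sufficiently small $\lambda$, there are a $\lambda$-design and a nonzero $\beta$ for which the following hold when $y=X\beta$.*

*(i) $\sum_{i\in S}\psi_i\le\lambda^{\tau-\delta}\|\beta\|^2$.*

*(ii) For every sufficiently small cut-off, the MVP algorithm accepts at least $k\lambda^{\delta-\tau/2}$ irrelevant variables before it accepts a relevant one.*

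*Proof*: In Supplementary Appendix SA-4.

So neither the exponent in Theorem 1 nor the model-size exponent in (3) can be improved. Taking $\rho=0$ shows that no prior $\nu\neq\delta_0$ has a model-size exponent below $1/2$.

Part (ii) rests on finitely many strict inequalities. It therefore holds with probability tending to one as $\sigma\to0$, which is the effect of a growing sample with a fixed correlation matrix. Hence these MVP algorithms lack the oracle property, as Hu suspected of his versions.

Hu's simulations average absolute $t$-statistics. When the error variance is known, the corresponding statistic is $\sqrt{\Delta_i}/\sigma$. The square root changes the exponent.

**Corollary 1.** *Let $\nu$ have index at least $1$, and replace $\Delta_i$ by $\sqrt{\Delta_i}$ in (1). Then part (ii) of Theorem 3 holds with $\tau=2$.*

*Proof*: In Supplementary Appendix SA-5.

The worst-case advantage of the Shapley weights is thus obtained by averaging squared statistics, and is lost by averaging absolute ones.

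## 5. Comparison with Other Selection Methods

### 5.1 *One-sided Rules and the Lasso*

The stepwise rule $\delta_1$ uses losses only, and Theorem 3 gives it the exponent $1$.

The rule $\delta_0$ uses full-model gains only, and it can under-fit. Give each relevant variable an irrelevant partner with correlation $1-\lambda$, make different pairs orthogonal, and take $\beta_i^2=\sigma^2/\lambda$. Every full-model $z$-statistic then has absolute mean at most $\sqrt2$. With high probability nothing passes the cut-off, and the prediction error is $\sigma^2k/\lambda$.

The Lasso has the same worst-case loss. The following is a simple instance of the effects studied by Zhang et al. (2017) and Bellec (2018).

**Proposition 1.** *Let $k$ be even and $n\ge k+k/\lambda$. There are a $\lambda$-design and a $k$-sparse $\beta$ with $\|\beta\|^2=k\sigma^2/\lambda^2$ on which the Lasso, with any fixed penalty, has expected prediction error at least $c\sigma^2k/\lambda$. The constant is absolute.*

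*Proof*: In Supplementary Appendix SA-6.

We make no such claim about the garrote (Breiman, 1995) or the adaptive Lasso (Zou, 2006). Like the two-point rule, they draw on the full regression.

### 5.2 *A Computational Limit*

We use the following form of the hypothesis that a sparse negative spike is hard to detect. Buhai et al. (2024) and Kelner et al. (2024) gave low-degree evidence for hypotheses of this kind and connected them to regression.

**Hypothesis H.** *For every $\epsilon\in(0,1)$ there is an integer $p\ge2$ with the following property. Put $n=k^p$ and $N=\lfloor k^{2-\epsilon}\rfloor$. Given $2N$ independent observations, no randomized polynomial-time test distinguishes $N(0,I_{n+1})$ from $N(0,(I+ww')^{-1})$ with error probabilities tending to zero. Here $w\in\{0,\pm1\}^{n+1}$ is unknown and has $k+1$ nonzero entries.*

**Theorem 4.** *Assume Hypothesis H, and fix $0\le a<1/2$ and $b>0$. No polynomial-time method with input $(X,y,k,\lambda,\sigma)$ returns a set $\hat S$ satisfying*
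$$|\hat S|+\sigma^{-2}\|H_{\hat S}y-X\beta\|^2\le k\lambda^{-a}\log^b\!\big(n+\|\beta\|/\sigma\big)$$
*with probability tending to one as $n\to\infty$, uniformly over $k$, $\lambda$, $\lambda$-designs and $k$-sparse $\beta$.*

*Proof*: In Supplementary Appendix SA-7.

The reduction in the two papers just cited produces a singular design. The new step is to simulate extra observations that make the design nonsingular, with $\lambda$ of order $k^{-2}$ up to logarithms.

## 6. Conclusions

Valuing a regressor by both its gains and its losses reduces the worst-case cost of collinearity by a power of $\lambda$. The power depends only on the weight that the prior puts on nearly full models. The Shapley value lowers the model-size exponent from $1$ to $1/\sqrt2$. Hu's bias adjustment removes enough weight from those models to return it to $1$. The two-point rule lowers it to $1/2$, which is best possible under Hypothesis H.

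These are worst-case statements, so they do not conflict with the good simulated performance of the adjusted value. The designs in Theorem 3 are very large, and the bounds match only up to factors $\lambda^{o(1)}$ and the logarithm $\mathcal L$. Our cut-off uses a known bound on $\sigma$, and $\lambda>0$ requires at least as many observations as regressors. We have not proved the noisy version of Theorem 2 for indices strictly between $0$ and $1$.

## Supplementary Appendix

### SA-1. Gain and Loss Inequalities

Let $d_i(T)=\|(I-H_{T\setminus i})x_i\|^2$ and $d_i=d_i(\mathbb N)$. Then $\lambda\le d_i\le d_i(T)\le1$. Let $b(T)$ be the least-squares coefficients of $y$ on $T$, padded with zeros. The usual regression identities are
$$\Delta_i(T)=d_i(T)\,b_i(T)^2\quad(i\in T),\qquad \Delta_i(T)=\frac{\langle x_i,(I-H_T)y\rangle^2}{d_i(T)}\quad(i\notin T).$$

Fix $A$ and $\varepsilon$. Put $S'=S\setminus A$ and $T=T_q\cup A$, and define
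$$\begin{aligned}
\phi(q)&=\sum_{i\in S'}\mathbb E\Delta_i(T),& G_A(q)&=\mathbb E\|(I-H_T)X\beta\|^2,\\
D(q)&=\sum_{i\in S'}\beta_i^2\,\mathbb E d_i(T),& M(t)&=\sum_{i\in S'}\beta_i^2\min(1,td_i/\lambda),\\
e_1(q)&=\mathbb E\|(H_{T\cup S}-H_T)\varepsilon\|^2,& e_2(q)&=\mathbb E\|(H_{T\cup S}-H_{T\setminus S'})\varepsilon\|^2 .
\end{aligned}$$
Note that $D(q)\le M(1)=\|\beta_{S'}\|^2$.

**Lemma 1.** *For $q\in[0,1]$, $t>0$ and $r\ge\max(q,\lambda)$,*
$$G_A(q)\le e_1(q)+2q\sqrt{D(q)\phi(q)}, \tag{A.1}$$
$$\lambda M(t)\le3t\phi(q)+6q\sqrt{D(q)\phi(q)}+3e_2(q), \tag{A.2}$$
$$D(q)\le3M(r). \tag{A.3}$$

*Proof.* **Losses.** The vector $u=(I-H_T)X\beta$ lies in the range of $H_{T\cup S}-H_T$. Hence
$$\tfrac12\|u\|^2-\tfrac12\|(H_{T\cup S}-H_T)\varepsilon\|^2\le\langle u,y\rangle\le\sum_{i\in S'}\mathbf 1\{i\notin T\}\,|\beta_i|\sqrt{d_i(T)\Delta_i(T)}.$$
Each indicator has mean $q$ and is independent of $d_i(T)\Delta_i(T)$. Taking expectations and applying Cauchy-Schwarz gives (A.1).

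**Gains.** Write $b(T)=b^0+b^1$, where the two terms are the coefficients of $X\beta$ and of $\varepsilon$. The eigenvalue bound gives
$$\lambda\|\beta-b^0\|^2\le\|u\|^2,\qquad \lambda\|b^1_{S'}\|^2\le\|(H_T-H_{T\setminus S'})\varepsilon\|^2 .$$
The second inequality holds because the vector on its right is a combination of columns whose coefficients on $S'$ are $b^1_{S'}$.

Let $w_i=\min(1,td_i/\lambda)$. Then $\lambda w_ib_i(T)^2\le t\Delta_i(T)$ for every $i$. Also
$$\beta_i^2\le3b_i(T)^2+3(\beta_i-b_i^0)^2+3(b_i^1)^2 .$$
Multiply by $\lambda w_i$, sum over $S'$ and take expectations. This gives $\lambda M(t)\le3t\phi+3G_A+3(e_2-e_1)$. Inserting (A.1) gives (A.2).

**Predictability.** Let $\alpha$ be the coefficients of $x_i$ on all other columns. Then $\lambda\|\alpha\|^2\le d_i$. For $q\le1/2$, predict $x_i$ by $\sum_{j\in T_q\setminus i}\alpha_jx_j/(1-q)$, as in Maurey's sampling argument (Pisier, 1981). By independence,
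$$\mathbb E d_i(T)\le d_i+\frac q{1-q}\|\alpha\|^2\le d_i(1+2q/\lambda).$$
For $q>1/2$ the last expression exceeds $1$, so it is still an upper bound. Therefore $\mathbb Ed_i(T)\le\min(1,3rd_i/\lambda)$, which gives (A.3). $\blacksquare$

### SA-2. Proof of Theorem 1

Write $\Lambda=\lambda^{-\tau/2}$ and $\Psi=\sum_{i\in S'}\psi_i^A=\int\phi\,d\nu$. Theorem 1 is the case $A=\emptyset$, $Q=0$ of the next lemma.

**Lemma 2.** *Suppose $e_2(q)\le(k+q|A|)Q$ for all $q$, where $Q=0$ if $0<\rho<1$. Then*
$$\|\beta_{S'}\|^2\le C\{\Lambda^2(\Psi+kQ)+\Lambda|A|Q\}. \tag{A.4}$$

*Proof.* If $\rho=0$, then $\nu$ has an atom at $0$, so $\phi(0)\le C\Psi$. Apply (A.2) with $q=0$ and $t=1$.

If $\rho=2$, integrate (A.2) with $t=1$ to get
$$\lambda\|\beta_{S'}\|^2\le3\Psi+6\|\beta_{S'}\|\sqrt\Psi+3(k+|A|)Q.$$
This implies (A.4).

Now let $0<\rho<2$. Put
$$s=\tau-\rho=\frac2\tau-1,\qquad \vartheta=\frac2{\tau+2}.$$
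Both lie in $(0,1)$. By (2), $1-s=\rho\vartheta$ and $2s=\vartheta(2+s-\rho)$. For $t\in[\lambda,1]$ and $r=\lambda^{1-\vartheta}t^\vartheta\in[\lambda,1]$, it follows that
$$\lambda\,t^{s-1}r^\rho=\lambda^2t^{2s}r^{\rho-2-s}=\lambda^\tau. \tag{A.5}$$
Indeed, neither expression depends on $t$, and both equal $\lambda^{s+\rho}$ at $t=\lambda$.

Choose $t\in[\lambda,1]$ to maximize $M(t)/t^s$, and call the maximum $R$. Then $R\ge\|\beta_{S'}\|^2$. For $q\le r$, (A.3) gives $D(q)\le3Rr^s$. Average (A.2) over $q\in[0,r]$ with respect to $\nu$. Since $\nu([0,r])\ge cr^\rho$,
$$\lambda Rt^s\le C\Big\{tr^{-\rho}\Psi+\sqrt{r^{2+s-\rho}R\Psi}+(k+r|A|)Q\Big\}.$$
Divide by $\lambda t^s$ and use (A.5). The first two terms become $\Lambda^2\Psi$ and $\sqrt{R\Lambda^2\Psi}$. Absorbing the square root gives
$$R\le C\big\{\Lambda^2\Psi+\lambda^{-1-s}kQ+\lambda^{-\vartheta}t^{\vartheta-s}|A|Q\big\}.$$
This proves the lemma when $Q=0$. If $\rho\ge1$, then $\tau\ge\sqrt2$. Hence $1+s\le\tau$ and $s\le\vartheta\le\tau/2$, and (A.4) follows again. $\blacksquare$

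### SA-3. Proof of Theorem 2

**Part I: The noise.** Put $Q=32\sigma^2\log(3n)$. If $\sigma=0$, the bounds in this part are trivial. Otherwise define
$$\chi(T)=\max_{\emptyset\ne F\subseteq\mathbb N}\frac{\|(H_{T\cup F}-H_T)\varepsilon\|^2}{|F|}.$$
A chi-square variable with at most $f$ degrees of freedom exceeds $fu$ with probability at most $(\sqrt2e^{-u/4})^f$. Summing over $F$ gives $\Pr\{\chi(T)>u\sigma^2\}\le3ne^{-u/4}$. Therefore $e^{\chi(T)/(8\sigma^2)}$ has mean at most $2\sqrt{3n}$. By Jensen's inequality, the same is true with $\chi(T)$ replaced by any fixed average of such variables.

Consider the averages of $\chi(T\setminus F)$ over all $T$ of a given size, where $F$ is $\emptyset$, $S$, $\{j\}$ or $S\cup j$ for some $j$. There are at most $2(n+1)^2$ of them. By Markov's inequality, all are at most $Q$ with probability at least $1-1/n$. We work on this event. It implies $\mathbb E\chi(T_q\setminus F)\le Q$ for these sets $F$ and all $q$.

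For every set $W\subseteq\mathbb N$, including one that depends on the data,
$$\mathbb E\|(H_{T_q\cup W}-H_{T_q})\varepsilon\|^2\le\mathbb E\big[|W\setminus T_q|\,\chi(T_q)\big]=q\sum_{j\in W}\mathbb E\chi(T_q\setminus j)\le q|W|Q. \tag{A.6}$$
Taking $W=A\cup S$ gives $e_1(q)\le q(k+|A|)Q$. Starting from the smaller model $T_q\setminus S$, we obtain in the same way
$$e_2(q)\le k\,\mathbb E\chi(T_q\setminus S)+q\sum_{j\in A\setminus S}\mathbb E\chi\big(T_q\setminus(S\cup j)\big)\le(k+q|A|)Q.$$
Thus Lemma 2 holds for all $A$ simultaneously.

**Part II: A potential.** Following the idea of Hart and Mas-Colell (1989), put
$$\Phi(A)=\int\frac{G_A(q)}q\,\nu(dq).$$
The function $G_A$ is a polynomial vanishing at $0$, so the integrand extends continuously to $q=0$.

Write $\psi_j^A[z]$ for the value computed with response $z$. Adding $j$ to $A$ changes $T_q\cup A$ only when $j\notin T_q$, which has probability $q$. Hence
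$$\Phi(A)-\Phi(A\cup j)=\psi_j^A[X\beta]. \tag{A.7}$$
Also $G_\emptyset(q)\le k\,\mathbb E\|\beta_{S\setminus T_q}\|^2$, so $\Phi(\emptyset)\le k\|\beta\|^2$.

Let $\psi^*(A)=\max_{j\notin A}\psi_j^A$, with $\psi^*(\mathbb N)=0$. Then $\Psi\le k\psi^*(A)$. Dividing (A.1) by $q$ and integrating gives
$$\Phi(A)\le(k+|A|)Q+2\|\beta_{S'}\|\sqrt\Psi\le(k+|A|)Q+\|\beta_{S'}\|^2/\Lambda+\Lambda\Psi.$$
By (A.4), there is a constant $C_1\ge1$ such that
$$\Phi(A)\le C_1\big\{\Lambda k(\psi^*(A)+Q)+|A|Q\big\}. \tag{A.8}$$

**Part III: The path.** Take $\xi\ge8(C_1+1)Q$. Let the algorithm accept $j_1,\dots,j_m$, and put
$$A_t=\{j_1,\dots,j_t\},\qquad R_t=\sum_{u=t}^{m-1}\psi^*(A_u).$$
Telescoping and (A.6) give $\sum_{u=1}^m\psi_{j_u}^{A_{u-1}}[\varepsilon]\le mQ$. Each value is a nonnegative quadratic form in the response, so $\psi_j^A\le2\psi_j^A[X\beta]+2\psi_j^A[\varepsilon]$. For $t<m$ we have $\psi^*(A_t)>\xi\ge Q$. Then (A.7) and (A.8) give
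$$R_t\le2\Phi(A_t)+2mQ\le4C_1\Lambda k\,\psi^*(A_t)+2(C_1+1)mQ.$$

If $t\le m/2$, then $R_t\ge m\xi/2$, so the last term is at most $R_t/2$. Consequently
$$R_0\le4k\|\beta\|^2,\qquad R_{t+1}\le\Big(1-\frac1{8C_1\Lambda k}\Big)R_t\quad(t\le m/2).$$
Therefore
$$\frac{m\xi}2\le R_{\lfloor m/2\rfloor}\le4k\|\beta\|^2\exp\Big(-\frac{\lfloor m/2\rfloor}{8C_1\Lambda k}\Big).$$
Either $m<k$, or this inequality gives $m\le C\Lambda k\mathcal L$. The first bound in (3) follows.

At termination $\psi^*(\hat S)\le\xi$, and (A.4) gives the second bound. Finally, (A.6) at $q=1$ gives
$$\|H_{\hat S}y-X\beta\|^2=G_{\hat S}(1)+\|H_{\hat S}\varepsilon\|^2\le\frac{\Phi(\hat S)}{\nu(\{1\})}+mQ.$$
Together with (A.8), this proves (4). $\blacksquare$

### SA-4. Proof of Theorem 3

In this proof, $\rho_0$ and $\tau_0$ denote the parameters in the statement. We use a working parameter $\rho\in(0,2)$. It equals $\rho_0$ if $0<\rho_0<2$, and is otherwise chosen close to $\rho_0$. Let $\tau,s,\vartheta$ correspond to $\rho$ as in SA-2.

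Fix an integer $L\ge1$. Constants may now depend on $\rho$ and $L$ as well. Put
$$\ell=\log(1/\lambda),\qquad \pi=\lambda^{\tau/2},\qquad t_l=\lambda^{1-\vartheta^l},\qquad \mu_l=t_l^s\qquad(0\le l\le L).$$
For small $\lambda$ we have $\ell^2t_{l+1}\le t_l$. Since $t_{l+1}=\lambda^{1-\vartheta}t_l^\vartheta$, (A.5) gives
$$\frac{\lambda\mu_l}{t_l}=\frac{\lambda^2\mu_l^2}{t_{l+1}^2\mu_{l+1}}=\lambda^\tau t_{l+1}^{-\rho}. \tag{A.9}$$

We specify the regressors as centered Gaussian variables. Any vectors whose Gram matrix equals their covariance matrix give the same game. Each regressor is a combination of independent standard normal latent variables, *plus its own independent $N(0,\lambda)$ term*. We omit that term from the formulas. It ensures that the covariance matrix is at least $\lambda I$.

**Part I: Switches.** A *switch* for a latent variable $z$ has a strength $a\in(0,1]$ and a threshold $\theta\le1/2$. It consists of $B$ blocks of $h=\lceil1/\theta\rceil$ irrelevant regressors
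$$g_{bj}-\bar g_b+\sqrt{a/(hB)}\;z\qquad(b\le B,\ j\le h).$$
The $g_{bj}$ are new latent variables with block means $\bar g_b$.

Suppose $m<h$ members of a block are omitted. Given $z$, the covariance matrix of the rest has eigenvalue $\lambda+m/h$ on the constant vector. The block therefore adds
$$\frac aB\cdot\frac{1-m/h}{\lambda+m/h}$$
to the precision of $z$. This formula also holds for $m=h$.

As $B\to\infty$, the conditional variance of $z$, given the switch members in $T_q$, converges in probability to $1/(1+aI(q))$. Here
$$I(q)=\mathbb E\frac{1-m/h}{\lambda+m/h},\qquad m\sim\mathrm{Binomial}(h,q).$$
Since $\mathbb E(m+1)^{-1}\le1/(hq)$, we have
$$(1-q)^h/\lambda\le I(q)\le(1-q)^h/\lambda+2/q.$$
The limiting variance is thus
$$\text{at most }e^3\lambda/a\ \text{ if }q\le\theta,\qquad \text{at least }\tfrac14\min(1,q/a)\ \text{ if }q\ge\ell\theta. \tag{A.10}$$
Forcing a bounded number of members into the model changes the precision by $O(1/(\lambda B))$, so it does not affect the limit.

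**Part II: The design.** Take latent variables $z_{li}$ for $0\le l\le L$ and $i\le K$, $z_l'$ for $0\le l<L$, and $z_j''$ for $j\le J$. Define
$$f_l=\sqrt{\mu_{l+1}}\,z_l'-\sqrt{\mu_l}\,z_{l-1}'+\mathbf 1\{l=0\}\sqrt{\pi/J}\sum_jz_j'',$$
dropping the terms in $z'_{-1}$ and $z'_L$. The relevant regressors form $L+1$ classes of size $K$:
$$x_{li}=z_{li}-\bar z_l+\frac{f_l}{\sqrt{K\mu_l}},\qquad \beta_{li}=\sqrt{\mu_l/K},$$
where $\bar z_l$ is the mean of the $z_{li}$ over $i$. The irrelevant regressors are:

- a switch for each $z_{li}$ with $l<L$, of strength $t_l$ and threshold $\ell t_{l+1}$;
- a switch for each $z_l'$, of strength $1$ and threshold $t_{l+1}$;
- a pair of *decoys* for each $j$, both with latent part $z_j''$.

For $K\ge2$, all variances are at most $3$, and those of relevant regressors are at least $1/2$.

Let $A$ be any set of fewer than $J$ irrelevant variables. Condition on the irrelevant variables in $T_q\cup A$, and let $B\to\infty$. The variables $z_{li},z'_l,z''_j$ remain independent. In terms of their conditional variances, put
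$$D_l=\lambda+\operatorname{Var}(z_{li}\mid\cdot),\qquad \kappa_l=\mu_{l+1}\operatorname{Var}(z_l'\mid\cdot),\qquad V=\frac\pi J\sum_j\operatorname{Var}(z_j''\mid\cdot).$$
The numbers $D_l$ and $\kappa_l$ are nonrandom functions of $q$. We always have $\lambda\le D_l\le2$ and $D_L\ge1$. For $l<L$, (A.10) gives
$$\begin{aligned}
D_l&\le C\lambda/t_l&&(q\le\ell t_{l+1}),&\qquad D_l&\ge c\min(1,q/t_l)&&(q\ge\ell^2t_{l+1}),\\
\kappa_l&\le C\lambda\mu_{l+1}&&(q\le t_{l+1}),& \kappa_l&\ge cq\mu_{l+1}&&(q\ge\ell t_{l+1}).
\end{aligned} \tag{A.11}$$

Let $p_l$ be the omitted fraction of class $l$. By symmetry, the included members of a class receive equal coefficients. Write their sum as $\omega_l\sqrt{K\mu_l}$. The residual variance of $y$ is then
$$g(p,V)=\min_\omega\Big\{\sum_{l}\Big[\lambda\mu_l(1-\omega_l)^2+\frac{p_lD_l\mu_l}{1-p_l}\,\omega_l^2\Big]+\sum_{l<L}\kappa_l(\omega_l-\omega_{l+1})^2+V(1-\omega_0)^2\Big\},$$
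with $\omega_l=0$ when $p_l=1$. At the minimizer,
$$\frac{\partial g}{\partial p_l}=\frac{D_l\mu_l\omega_l^2}{(1-p_l)^2},\qquad \frac{\partial g}{\partial V}=(1-\omega_0)^2. \tag{A.12}$$

These derivatives extend continuously to all $p\in[0,1]^{L+1}$. To see this, write the first-order conditions in the unknowns $\omega_l/(1-p_l)$. Their matrix is $P\operatorname{diag}(1-p_l)+\operatorname{diag}(p_lD_l\mu_l)$ with $P$ positive definite, and it is invertible on the closed cube.

Next let $K,J\to\infty$. Then $p_l\to q$ in probability. Also $V\le\pi(q^2+\lambda)+o_P(1)$ uniformly in $A$, because the conditional variance of $z_j''$ is at most $\lambda$ unless both decoys are omitted. It remains to bound (A.12) when every $p_l=q$ and $V\le\pi(q^2+\lambda)$.

**Part III: The derivatives.** By continuity, assume $0<q<1$. Put
$$\gamma_l=\frac{qD_l\mu_l}{1-q},\qquad \alpha_l=\lambda\mu_l+V\mathbf 1\{l=0\},\qquad \kappa_{-1}=\kappa_L=0.$$
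Truncating $\omega$ to $[0,1]$ cannot increase the objective, so $0\le\omega_l\le1$. The first-order conditions are
$$\gamma_l\omega_l=\alpha_l(1-\omega_l)+\kappa_{l-1}(\omega_{l-1}-\omega_l)+\kappa_l(\omega_{l+1}-\omega_l). \tag{A.13}$$
In particular, $\omega_l\le\alpha_l/\gamma_l$ at any local maximum of $\omega$. We claim that, for all $l$,
$$\frac{\partial g}{\partial p_l}\le C\ell^2\,t_L^\tau\max(q,t_L)^{-\rho}. \tag{A.14}$$
Recall that $t_L\ge\lambda$. Let $q_*=\sqrt{\lambda/\pi}$. Since $t_1\le\lambda^{1/3}$ and $q_*\ge\lambda^{1/4}$, we have $\ell^2t_1\le q_*\le1/2$ for small $\lambda$.

*Case 1: $q\ge q_*$.* Here $D_l\ge cq$ and $\alpha_l\le3\pi q^2\mu_l$ for all $l$. Evaluating at a maximum of $\omega$ gives $\max_l\omega_l\le C\pi(1-q)$. Hence $\partial g/\partial p_l\le C\lambda^\tau$, which implies (A.14). It also follows that
$$\partial g/\partial V\ge1/2\qquad(q\ge q_*). \tag{A.15}$$

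*Case 2: $q<q_*$ and $t_{j+1}<q\le t_j$ for some $j<L$.* Now $\alpha_l\le3\lambda\mu_l$. If $l<L$ and $q\le\ell t_{l+1}$, then (A.11) and (A.9) give
$$\partial g/\partial p_l\le C\lambda\mu_l/t_l\le C\ell^2\lambda^\tau q^{-\rho}.$$
This covers all $l<j$, and it covers $l=j$ when $q\le\ell t_{j+1}$.

For the other classes, sum (A.13) over $l\ge j$. Since $\kappa_{j-1}\le C\lambda\mu_j$,
$$\sum_{l\ge j}\gamma_l\omega_l\le C\lambda\mu_j. \tag{A.16}$$
Put $W=\lambda\mu_j/(q\mu_{j+1})$, so that $W\ge\lambda/q$. For $l>j$, (A.11) gives $D_l\ge c$. Thus $\omega_{j+1}\le CW$ by (A.16). The maximum of $\omega_l$ over $l>j$ occurs either at $j+1$ or at a local maximum, where $\omega_l\le C\lambda/q$. So $\omega_l\le CW$ for all $l>j$.

If $q>\ell t_{j+1}$, then $\kappa_j\ge cq\mu_{j+1}$. Equation (A.13) gives $\kappa_j(\omega_j-\omega_{j+1})\le C\lambda\mu_j$, so $\omega_j\le CW$ as well. For every class not yet covered, (A.16) and (A.9) now give
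$$\frac{\partial g}{\partial p_l}=\frac{\gamma_l\omega_l^2}{q(1-q)}\le\frac{C\lambda^2\mu_j^2}{q^2\mu_{j+1}}=C\lambda^\tau t_{j+1}^{2-\rho}q^{-2}\le C\lambda^\tau q^{-\rho}.$$

*Case 3: $q\le t_L$.* For $l<L$, the derivative is at most $C\lambda\mu_l/t_l\le C\lambda^\tau t_L^{-\rho}$. For $l=L$, it is at most $C\mu_L=Ct_L^{\tau-\rho}$. This completes the proof of (A.14).

**Part IV: The values.** A dyadic decomposition gives
$$\int\max(q,t_L)^{-\rho}\,d\nu\le C\ell\,\lambda^{-\max(\rho-\rho_0,0)}.$$
Fix a small $\epsilon>0$. Choose $\rho$ close enough to $\rho_0$, and then $L$ large. For all small $\lambda$, the $\nu$-integral of the right side of (A.14) is then at most $\lambda^{\tau_0-\epsilon}/2$, and $\pi\ge\lambda^{\tau_0/2+\epsilon}$. Set $J=\lceil K\lambda^{3\epsilon-\tau_0/2}\rceil$.

Including a relevant variable changes $p_l$ by $1/K$. Apply the mean value theorem and bounded convergence, choosing first $K$ and then $B$ large. Uniformly over the sets $A$ above,
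$$\psi_i^A\le\lambda^{\tau_0-\epsilon}/K\qquad(i\in S). \tag{A.17}$$

Since $\nu\ne\delta_0$, there is $q_0>0$ with $\nu([q_0,1])>0$. For small $\lambda$, $q_*<q_0$. Some decoy pair is disjoint from $A$; let $j$ be one of its members. When $j$'s partner is omitted, including $j$ lowers $V$ by at least $\pi/(2J)$. By (A.15), its marginal effect is at least $\pi/(8J)$ with probability at least $c$ under the prior. Therefore, for small $\lambda$,
$$\psi_j^A\ge c\pi/J\ge c\lambda^{\tau_0-2\epsilon}/K>\max_{i\in S}\psi_i^A.$$
With a sufficiently small cut-off, the first $J$ accepted variables are thus irrelevant.

Finally, standardize the regressors, which leaves the game unchanged. The result is a $(\lambda/3)$-design with $\|\beta\|^2\ge1/2$ and $k=(L+1)K$. Take $\epsilon<\delta/4$ and rename $\lambda/3$ as $\lambda$. Then (A.17) with $A=\emptyset$ proves (i), and the size of $J$ proves (ii). $\blacksquare$

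### SA-5. Proof of Corollary 1

Use the design of SA-4 with $\rho$ close to $2$. Since $\nu([0,q])\le Cq$ and $\rho/2<1$, the integral $\int q^{-\rho/2}d\nu$ is finite. By Jensen's inequality and (A.14), the squared score of each relevant variable is at most $C\ell^2t_L^\tau/K$.

A decoy from a pair disjoint from $A$ has marginal effect at least $\pi/(8J)$ with probability at least $c$. Its squared score is therefore at least $c\pi/J$. The comparison in Part IV now applies to the squared scores with $\tau_0=2$. $\blacksquare$

### SA-6. Proof of Proposition 1

Place the relevant variables in $k/2$ mutually orthogonal pairs, each with correlation $\lambda-1$, and give them coefficients $\sigma/\lambda$. Let every other column be orthogonal to all the rest. The Lasso objective $\frac12\|y-Xb\|^2+a\|b\|_1$ separates over these blocks.

If $a\le\sigma$, each irrelevant column contributes at least $c\sigma^2$ to the expected error. There are at least $k/\lambda$ such columns.

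If $a>\sigma$, consider a pair $x_1,x_2$ and the unit vector $u=(x_1+x_2)/\sqrt{2\lambda}$. If either fitted coefficient is nonpositive, the pair's error is at least $\lambda(\sigma/\lambda)^2$. Otherwise the optimality conditions give
$$\langle u,X\beta-X\hat b\rangle=a\sqrt{2/\lambda}-\langle u,\varepsilon\rangle.$$
In both cases the pair's error is at least $\sigma^2/\lambda$ whenever $\langle u,\varepsilon\rangle\le0$. This event has probability $1/2$. $\blacksquare$

### SA-7. Proof of Theorem 4

Suppose the method exists. Fix $0<\epsilon<1-2a$, and take $n$ and $N$ from Hypothesis H. For each of the $n+1$ coordinates in turn, treat that coordinate as the response. Split the observations into halves $(Z_1,y_1)$ and $(Z_2,y_2)$. Put
$$\eta=\frac1{\log k},\qquad \zeta=\frac{2\eta\|y_2\|}{k+1},\qquad y_3=\eta\,\frac{Z_2'y_2}{\|y_2\|}+g,$$
where $g\sim N(0,(\frac12-\eta^2)I_n)$ is generated independently.

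Stack $Z_1$ above $\zeta I_n$, and $y_1$ above $y_3$. Normalize the columns. Run the method, within its polynomial time bound, with $\sigma^2=1/2$ and $\lambda=\eta^2/(2k^2)$. Reject the null if some run returns a set with $|\hat S|\le N/\log^2n$ for which the regression of $y_1$ on the columns $\hat S$ of $Z_1$ has residual sum of squares at most $0.6N$.

*Under the null,* $y_1$ is standard normal and independent of $Z_1$. Apply the tail bound for $\chi(\emptyset)$ in SA-3, which holds for any design. With probability $1-o(1/n)$, every set of the allowed size explains only $O(N/\log n)$, and $\|y_1\|^2\ge0.9N$. A union bound over the runs shows that the rejection probability tends to zero.

*Under the alternative,* consider a run whose response $z_0$ lies in the support of $w$. Changing the sign of $w$ if necessary, write $w=(1,u)$ and $\beta=-u/2$. If $z$ denotes the other coordinates, then
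$$z_0\mid z\sim N(\beta'z,\tfrac12),\qquad z\mid z_0\sim N\Big(\frac{2z_0}{k+1}\beta,\ I-\frac{uu'}{k+1}\Big).$$
Given $y_2$, the vector $y_3$ is therefore normal with mean $\zeta\beta$ and covariance $\frac12I-\eta^2uu'/(k+1)$. It is independent of the first half of the data. Its law is within $O(\eta^2)$ in total variation of $N(\zeta\beta,\frac12I)$. Up to this vanishing error, the stacked data follow the regression model with a $k$-sparse coefficient vector.

With probability tending to one, all squared column norms are at most $2N$, and $\zeta^2\ge\eta^2N/k^2$. The normalized matrix is then a $\lambda$-design, and its coefficient norm is polynomial in $k$. By assumption, the returned set has size and prediction error at most
$$k^{1+2a}\log^{O(1)}k=o(N/\log^2n).$$
The fitted values on the first block lie in the span of the selected columns of $Z_1$. The residual sum of squares there is thus at most $(\frac12+o(1))N$. The test rejects with probability tending to one, contrary to Hypothesis H. $\blacksquare$
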